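# Error Locality and the Cost of Winograd Convolution

Claude

*Autonomous unpublished manuscript*

## Abstract

In direct convolution, the floating point (FP) error of an output depends only on the inputs in its receptive field. In Winograd convolution it can also depend on other inputs of the same block. We ask how many multiplications are needed if the error may depend only on inputs within distance $w$ of the receptive field.

Over all bilinear algorithms for a one-dimensional kernel of size $k$, we show that the least number of general multiplications per output is
$$1+\Theta\left(\log\left(1+\frac{k-1}{w+2}\right)\right),$$
uniformly in $k$ and $w$. For $k\le w+1$ it is exactly $1+(k-1)/(w+2)$, and the modified Toom-Cook algorithm is optimal. For $k=3$ we find the exact value for every $w$. Toom-Cook is optimal for $w\ge1$, but for $w=0$ the optimum is $15/8$ rather than $2$, and is attained by a new algorithm. Our lower bound also shows that on-line multiplication of power series to order $N$ needs $\Omega(N\log N)$ nonscalar operations.

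## 1. Motivation

Convolution accounts for much of the arithmetic in many deep neural networks (DNNs). Winograd convolution reduces this cost by computing a block of $m$ outputs of a size $k$ kernel with $m+k-1$ *general multiplications*, that is, multiplications in which neither factor is a constant [14, 18]. Larger blocks are cheaper per output but less accurate. Barabasz, Anderson, Soodhalter and Gregg [3] bounded the FP error of these algorithms and proposed several ways to reduce its size.

Large blocks also change *which inputs* the error depends on. Direct convolution computes each output from the $k$ inputs in its receptive field. A block algorithm mixes in further inputs and relies on their contributions cancelling, which in FP arithmetic they need not do. A single very large activation can then spoil outputs that are mathematically independent of it. A NaN spreads beyond its receptive field, and in a causal layer an output comes to depend on future inputs.

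The analysis of the *modified* Toom-Cook algorithm in [3] shows that this dependence can be reduced for free. With the pseudo-point $\infty$, the last input of a block drops out of the error bound of every output but the last. This suggests the question that we study here. *How many multiplications does it take to confine the error of every output to a given neighbourhood of its receptive field?*

We allow all bilinear algorithms. They need not use interpolation, work in blocks, or be periodic. We call the distance by which the error reaches outside the receptive field the *spill* of the algorithm. Our contributions are as follows.

- We prove that modified Toom-Cook with the points $0$ and $\infty$ and block size $m>k$ has exactly the least cost among all algorithms with spill at most $m-2$.
- We give an algorithm for $k=3$ with no spill that uses $15$ multiplications per $8$ outputs, and prove that it is optimal. For $3\times3$ kernels it lowers the cost without spill from $4$ to $225/64\approx3.52$ per output.
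- We determine the overhead above one multiplication per output for all $k$ and $w$, up to absolute constant factors. Without spill, the cost lies between $\ln k$ and $2\log_2(k+2)-2$.
- We extend the logarithmic lower bound to arbitrary on-line arithmetic programs, and to several dimensions and channels.

## 2. Fast Convolution and Receptive Fields

We consider the convolution
$$s_q=\sum_{j=0}^{k-1}h_jx_{q-j},\qquad q=1,\dots,N.$$
The receptive field of $s_q$ is the integer interval $[q-k+1,q]$. A *bilinear algorithm* with $r$ products has the form $s=A^T(Gh\odot B^Tx)$ for real matrices $A$, $G$ and $B$. Entry by entry,
$$s_q=\sum_{i=1}^r a_{iq}\,g_i(h)\,b_i(x),\qquad g_i(h)=\sum_j g_{ij}h_j,\qquad b_i(x)=\sum_p b_{ip}x_p .$$
We always discard products for which $a_i=(a_{iq})_q$, $g_i$ or $b_i$ is zero. The algorithm is correct exactly when
$$\sum_i a_{iq}b_{ip}\,g_i=h_{q-p}\quad\text{for all }p,q. \tag{1}$$
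Here $h_j$ is read as a linear form in the kernel, and $h_j=0$ for $j\notin[0,k-1]$.

**Definition 1.** An algorithm has *spill at most $w$*, for an integer $w\ge0$, if
$$a_{iq}b_{ip}\ne0\quad\Longrightarrow\quad -w\le q-p\le k-1+w .$$
It has *look-ahead at most $w$* if it satisfies the weaker condition with only the inequality $-w\le q-p$.

### 2.1 FP error and spill

As in [3], we use the standard model, in which each operation and stored constant may carry any relative error of size at most $\varepsilon>0$. Zero entries of the three matrices are skipped. We write $\hat s$ for the computed result and put $W_q=[q-k+1-w,\;q+w]$.

**Theorem 1.** *An algorithm has spill at most $w$ if and only if there is a finite $K$ such that*
$$|\hat s_q-s_q|\le K\,\|h\|_\infty\max_{p\in W_q}|x_p| \tag{2}$$
*for all $q$, all data and all rounding errors that the model allows.*

*Proof.* Expanding the computed output gives
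$$\hat s_q=\sum_{i,j,p}a_{iq}g_{ij}b_{ip}h_jx_p(1+\theta_{ijpq}),\qquad |\theta_{ijpq}|\le(1+\varepsilon)^c-1,$$
where $c$ bounds the number of roundings that affect one term. If the spill is at most $w$, only indices $p\in W_q$ occur. Then (2) holds with
$$K=\big((1+\varepsilon)^c-1\big)\Gamma,\qquad \Gamma=\max_q\sum_i|a_{iq}|\,\|g_i\|_1\|b_i\|_1 .$$

Conversely, suppose $a_{iq}b_{ip}\ne0$ with $p\notin W_q$. Let $x$ be the unit vector $e_p$, and choose $h$ with $g_i(h)\ne0$. Let the $i$th general multiplication have relative error $\varepsilon$ and let everything else be exact. The left side of (2) is then positive and the right side is zero. ∎

Spill also has a direct meaning in IEEE arithmetic. A NaN in $x_p$ reaches $\hat s_q$ exactly when $a_{iq}b_{ip}\neq0$ for some $i$.

### 2.2 Multiplications per output

Let $R_N(k,w)$ be the least number of products in an algorithm with spill at most $w$. Placing algorithms side by side shows that $R_N$ is subadditive in $N$, so the limit
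$$\mu(k,w)=\lim_{N\to\infty}R_N(k,w)/N$$
exists. Without a restriction on spill the limit would be $1$.

Our lower bounds hold however large $K$ is in (2). Our algorithms are periodic, so for them $K$ does not depend on $N$. Table 1 shows the results for the usual DNN kernels.

| Spill $w$ | Block size $w+2$ | Toom-Cook, $k=3$ | $\mu(3,w)$ | Toom-Cook, $k=5$ | $\mu(5,w)$ |
|---|---|---|---|---|---|
| 0 | 2 | $2$ | $15/8$ | $3$ | $\ge137/60$ |
| 1 | 3 | $5/3$ | $5/3$ | $7/3$ | $\ge5/3$ |
| 2 | 4 | $3/2$ | $3/2$ | $2$ | $\ge3/2$ |
| 3 | 5 | $7/5$ | $7/5$ | $9/5$ | $\ge8/5$ |
| 4 | 6 | $4/3$ | $4/3$ | $5/3$ | $5/3$ |
| 6 | 8 | $5/4$ | $5/4$ | $3/2$ | $3/2$ |

*Table 1. General multiplications per output for modified Toom-Cook, and the optimum over all bilinear algorithms with spill at most $w$.*

For the lower bounds in Sections 3 and 5 we set $x_p=0$ for $p\le0$, which can only make the problem easier. Then $s=T_hx$, where $T_h$ is a lower triangular $N\times N$ Toeplitz matrix. We define the *time* of a product as $\tau_i=\max\{p:b_{ip}\ne0\}$. Look-ahead at most $w$ means that
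$$a_{iq}\ne0\quad\Longrightarrow\quad\tau_i\le q+w. \tag{3}$$

## 3. Modified Toom-Cook Algorithm

### 3.1 Spill of the modified algorithm

Take a block of $m\ge2$ outputs, numbered $0,\dots,m-1$. Number its $n=m+k-1$ inputs $0,\dots,n-1$, so that output $q$ has receptive field $[q,q+k-1]$.

The modified algorithm [3] uses distinct real points $z_1,\dots,z_{n-1}$ and the pseudo-point $\infty$. Put $\Pi(z)=\prod_i(z-z_i)$. The product at $z_i$ enters output $q$ with weight $z_i^q$, and its input weights are the coefficients of $\Pi(z)/(z-z_i)$. The product at $\infty$ enters only output $m-1$, and its input weights are the coefficients of $\Pi(z)$.

**Theorem 2.** *If one of the points is $0$, the modified Toom-Cook algorithm has spill at most $m-2$. Hence, for all $k$ and $w$,*
$$\mu(k,w)\le1+\frac{k-1}{w+2}.$$

*Proof.* Only two pairs in a block could give a spill above $m-2$: input $n-1$ with output $0$, and input $0$ with output $m-1$.

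Among the polynomials above, only $\Pi$ has degree $n-1$. So input $n-1$ enters only the product at $\infty$, which does not enter output $0$.

Only $\Pi(z)/z$ has a nonzero constant term. So input $0$ enters only the product at $0$, which enters only output $0$. ∎

### 3.2 Optimality

**Theorem 3.** *Suppose that $k\le w+1$, or that $k=w+2\le3$. Every algorithm with look-ahead at most $w$ has*
$$r\ge N+(k-1)\left\lfloor\frac{N}{w+2}\right\rfloor .$$

*Proof.* For a nonzero vector $v$, let $\operatorname{ord}v$ be the index of its first nonzero entry. By row echelon form, the nonzero vectors of a subspace have as many different orders as its dimension. Also $\operatorname{ord}(T_hv)=\operatorname{ord}h+\operatorname{ord}v$ whenever the right side is at most $N$.

*Step 1: a basis of products.* For $h=e_0$ we have $T_h=I$, so
$$x_q=\sum_i a_{iq}\,g_i(e_0)\,b_i(x). \tag{4}$$
Thus the $b_i$ span the linear forms on $\mathbb R^N$. Choose a basis $\{b_i:i\in\mathcal B\}$ greedily in order of increasing time. For every $t$, the basis forms of time at most $t$ then span all forms $b_i$ of time at most $t$.

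Let $\{\phi_i:i\in\mathcal B\}$ be the dual basis of $\mathbb R^N$, so that
$$x_q=\sum_{i\in\mathcal B}\phi_{iq}\,b_i(x). \tag{5}$$
By (3) and (4), the form $x_q$ is a combination of basis forms of time at most $q+w$. The expansion (5) is unique, so $\phi_{iq}=0$ when $\tau_i>q+w$. That is,
$$\operatorname{ord}\phi_i\ge\tau_i-w. \tag{6}$$

Comparing coefficients of $x_q$ in (5) gives an $i\in\mathcal B$ with $\phi_{iq}b_{iq}\ne0$. This product has $\tau_i\ge q$, and so $q-w\le\operatorname{ord}\phi_i\le q$. Writing $\Sigma=\{\operatorname{ord}\phi_i:i\in\mathcal B\}$, we have
$$\Sigma\cap[q-w,q]\ne\emptyset\qquad\text{for }1\le q\le N. \tag{7}$$

*Step 2: the remaining products.* Let $U=\operatorname{span}\{a_i:i\notin\mathcal B\}$, so $\dim U\le r-N$. For $i\in\mathcal B$, duality gives $T_h\phi_i\in g_i(h)a_i+U$. Hence
$$g_i(h)=0\quad\Longrightarrow\quad T_h\phi_i\in U. \tag{8}$$

Call $t\in[1,N]$ a *hole* if no vector of $U$ has order $t$. Exactly $\dim U$ positions in $[1,N]$ are not holes. The space $\ker g_i$ has dimension $k-1$, so it contains vectors of all but one of the orders $0,\dots,k-1$. By (8),
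$$[\sigma,\sigma+k-1]\text{ contains at most one hole, for every }\sigma\in\Sigma. \tag{9}$$
It remains to show that every interval $J=[t,t+w+1]\subseteq[1,N]$ has at least $k-1$ positions that are not holes.

*Step 3: the case $k\le w+1$.* Let $\sigma\le t<\sigma'$ be consecutive elements of $\Sigma$. By (7) they exist and $\sigma'-\sigma\le w+1$. If $[\sigma',\sigma'+k-1]\subseteq J$, the claim follows from (9).

Otherwise $J\subseteq[\sigma,\sigma'+k-1]$. This interval is covered by the two intervals of length $k$ starting at $\sigma$ and $\sigma'$, together with at most $w+1-k$ further positions. So $J$ has at most $w+3-k$ holes among its $w+2$ positions, as required.

*Step 4: the case $k=w+2\le3$.* We must show that $J$ contains at most one hole. Two adjacent positions $p,p+1$ cannot both be holes, by (9) applied to some $\sigma\in\Sigma\cap[p-w,p]$. This settles $k=2$.

Let $k=3$ and $w=1$, and suppose that $p$ and $p+2$ are holes. Delete the terms of order greater than $p$ from the expansion $e_p=\sum_{i\in\mathcal B}b_{ip}\phi_i$. What remains is a vector $v$ of order $p$. By (6), each $\phi_i$ that occurs in $v$ has order $p-1$ or $p$.

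Suppose one of these $i$ had $g_i(e_2)\neq0$. Then $\ker g_i$ would contain vectors of orders $0$ and $1$, and by (8) the position $p$ would not be a hole. So $g_i(e_2)=0$ for all of them. Then $T_{e_2}v$ lies in $U$ and has order $p+2$, a contradiction. ∎

**Corollary 1.** *If $k\le w+1$ or $k=w+2\le3$, then $\mu(k,w)=1+(k-1)/(w+2)$.*

## 4. Kernels of Size Three without Spill

For $k=3$, Corollary 1 leaves only the case $w=0$. There Toom-Cook has block size $2$ and cost $2$, and it is not optimal.

**Theorem 4.** $\mu(3,0)=15/8$.

We give the algorithm here and prove the lower bound in Appendix A. It is convenient to centre the kernel and write
$$y_p=\alpha x_{p-1}+\beta x_p+\gamma x_{p+1}.$$

Put $\eta=\beta+\tfrac12(\alpha+\gamma)$. Each input is multiplied once on its own, giving $u_p=\lambda_px_p$. The factors $\lambda_p$ have period $8$, with
$$(\lambda_0,\dots,\lambda_7)=(\beta,\gamma,\eta,\gamma,\beta,\alpha,\eta,\alpha).$$
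Each period has seven more products:
$$\begin{aligned}
v_1&=(\alpha+\beta)(x_0+x_1-x_2), & v_7&=(\gamma+\beta)(x_8+x_7-x_6),\\
v_2&=\tfrac12(\alpha+\gamma)(2x_1-x_2), & v_6&=\tfrac12(\alpha+\gamma)(2x_7-x_6),\\
v_3&=(2\beta+\gamma)(x_4+\tfrac12x_3-x_2), & v_5&=(2\beta+\alpha)(x_4+\tfrac12x_5-x_6),\\
v_4&=(\alpha+\gamma)(x_3+x_5).
\end{aligned}$$
The outputs are
$$\begin{aligned}
y_0&=u_{-1}+u_0+u_1, & y_4&=v_4-u_3+u_4-u_5,\\
y_1&=v_1-v_2-u_0+u_1+u_2, & y_7&=v_7-v_6-u_8+u_7+u_6,\\
y_2&=v_2-u_1+u_2+u_3, & y_6&=v_6-u_7+u_6+u_5,\\
y_3&=v_3+2u_2-\tfrac12u_3-2u_4, & y_5&=v_5+2u_6-\tfrac12u_5-2u_4,
\end{aligned}$$
and likewise with all indices shifted by multiples of $8$.

Each identity is checked by collecting three coefficients. In $y_1$, for example, the coefficients of $x_0$, $x_1$ and $x_2$ are
$$(\alpha+\beta)-\beta=\alpha,\qquad(\alpha+\beta)-(\alpha+\gamma)+\gamma=\beta,\qquad-(\alpha+\beta)+\tfrac12(\alpha+\gamma)+\eta=\gamma .$$
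Every product in the formula for $y_p$ involves only $x_{p-1}$, $x_p$ and $x_{p+1}$. So the algorithm has no spill, and it computes $N$ outputs with $15N/8+O(1)$ products.

The algorithm does not split into blocks, since neighbouring periods share products. All its nonzero constants lie in $\{\pm\tfrac12,\pm1,\pm2\}$, so they are exact in binary FP. The factor $\Gamma$ of Theorem 1 is $14$, compared with $8$ for Toom-Cook on the points $\{0,\pm1,\infty\}$.

## 5. Long Kernels

For fixed $w$, the cost in Theorem 2 is linear in $k$. We now show that the optimum is logarithmic. We write $\mathcal H_k=1+\frac12+\dots+\frac1k$.

### 5.1 Lower bound

**Theorem 5.** *For $N\ge k$, every algorithm with look-ahead at most $w$ has*
$$r\ge\sum_{j=0}^{k-1}\frac{N-j}{w+j+1}.$$
*Hence $\mu(k,w)\ge\mathcal H_{w+k}-\mathcal H_w$.*

*Proof.* For an interval $J\subset\mathbb Z$, let $V_J=\operatorname{span}\{g_i:\tau_i\in J\}$. Apply (1) with $q=p+j$. By (3), only products with $p\le\tau_i\le p+j+w$ contribute, so
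$$h_j\in V_{[p,\,p+j+w]}\qquad\text{for }1\le p\le N-j. \tag{10}$$

Let $E_j=\operatorname{span}\{h_0,\dots,h_{j-1}\}$, with $E_0=0$. Define
$$F(\ell,j)=\sum_{p\in\mathbb Z}\dim\big((V_{[p,\,p+\ell-1]}+E_j)/E_j\big).$$
Only finitely many terms are nonzero. We have $F(0,j)=0$ and $F(1,0)\le r$.

Take two intervals $J,J'$ of length $\ell\ge1$ that are offset by one. Then $V_J+V_{J'}=V_{J\cup J'}$ and $V_J\cap V_{J'}\supseteq V_{J\cap J'}$, and the same holds for the images modulo $E_j$. The dimension formula, summed over all such pairs, gives
$$F(\ell+1,j)+F(\ell-1,j)\le2F(\ell,j).$$
So $F(\cdot,j)$ is concave and vanishes at $0$. It follows that $F(\ell,j)/\ell$ is nonincreasing in $\ell$.

Put $\ell_j=w+j+1$. Passing from $E_j$ to $E_{j+1}$ increases no term of $F(\ell_j,\cdot)$. By (10), it lowers at least $N-j$ terms by one. Therefore
$$\frac{F(\ell_j,j)}{\ell_j}\ \ge\ \frac{N-j}{\ell_j}+\frac{F(\ell_j,j+1)}{\ell_j}\ \ge\ \frac{N-j}{\ell_j}+\frac{F(\ell_{j+1},j+1)}{\ell_{j+1}}.$$
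Sum over $j=0,\dots,k-1$ and use $r\ge F(1,0)\ge F(\ell_0,0)/\ell_0$. ∎

### 5.2 Upper bound

We apply the dyadic tiling used in on-line multiplication [8, 10] at both edges of the receptive field.

**Theorem 6.** *If $k\ge2w+2$, then*
$$\mu(k,w)\le2\log_2\frac{k+2}{w+2}+\frac{4w}{w+2}.$$

*Proof.* A Toeplitz block of size $n_1\times n_2$ can be applied to a vector with $n_1+n_2-1$ products. To do so, use Toom-Cook with the diagonals of the block as the signal and the vector as the kernel. These products connect only the inputs and outputs of the block.

Let $t(n)$ be the cost of a triangular Toeplitz block of size $n$ whose diagonal lies on an edge of the band $0\le q-p\le k-1$. Put $m=w+2$. A triangle of size $w+1$ may be padded with zeros to a square, which leaves the band by $w$. A triangle of size $2n+1$ splits into a square of size $n+1$ and two triangles of size $n$. Thus
$$t(m-1)\le2m-3,\qquad t(2n+1)\le2n+1+2t(n).$$
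By induction, $t(2^\nu m-1)\le1+2^\nu(\nu m+2m-4)$.

Write $k+2=2^{\nu+1}m\theta$ with an integer $\nu\ge0$ and $1\le\theta<2$. Take blocks of $n=2^\nu m\le k$ outputs. The $k-n+1$ inputs common to all their receptive fields give a rectangle inside the band, of cost $k$. The other inputs give two triangles of size $n-1$. The cost per output is therefore at most
$$\frac{k+2t(n-1)}{n}\le2\theta+2\nu+4-\frac8m .$$
The theorem follows from $\theta\le1+\log_2\theta$. ∎

**Corollary 2.** *For all $k\ge1$ and $w\ge0$, put $L=\ln\left(1+\frac{k-1}{w+2}\right)$. Then*
$$1+\tfrac13L\le\mu(k,w)\le1+5L .$$

*Proof.* Put $\xi=(k-1)/(w+2)$ and $\mu=\mu(k,w)$. If $\xi\le9$, Theorem 2 gives $\mu-1\le\xi\le4L$. If $\xi>9$, Theorem 6 gives $\mu-1\le2\log_2(\xi+\frac32)+3\le5L$.

For the lower bound, if $k\le w+1$ then $\mu-1=\xi\ge L$. Otherwise set all but the first $k'$ kernel entries to zero, where $k'=w+2$ for $w\le1$ and $k'=w+1$ for $w\ge2$. This preserves the bound on look-ahead, so Theorem 3 gives $\mu\ge\frac32$. Theorem 5 gives $\mu\ge L$. Hence $\mu-1\ge\mu/3\ge L/3$. ∎

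### 5.3 On-line programs

An arithmetic program is *on-line* if it produces $s_q$ before it reads $x_{q+1}$. Theorem 5 extends to such programs with the loss of a factor of two, by a Taylor expansion argument in the manner of Strassen [17].

**Corollary 3.** *An on-line straight-line program over $\mathbb R$ that computes the first $N$ coefficients of a product of two power series uses at least $\frac12\big((N+1)\mathcal H_N-N\big)$ nonscalar multiplications and divisions. This holds even if one series may be read in advance.*

*Proof.* Expand every intermediate value about a point at which no divisor vanishes. For a value $f$, let $f^0$ be its constant part. Let $f^h$, $f^x$ and $f^{hx}$ be its parts of bidegree $(1,0)$, $(0,1)$ and $(1,1)$ in the increments of $h$ and $x$. If $f=uv$, then
$$f^{hx}=u^0v^{hx}+v^0u^{hx}+u^hv^x+v^hu^x .$$
For a division $u=f/v$, solve the same identity for $u^{hx}$.

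Each nonscalar operation thus adds at most two bilinear products, and these involve only inputs that have already been read. The $(1,1)$ part of $s_q$ is $s_q$ itself. We obtain a bilinear algorithm without look-ahead and with at most twice as many products. Apply Theorem 5 with $k=N$ and $w=0$. ∎

The triangle recursion in Theorem 6 achieves $O(N\log N)$ products on-line, whereas $2N-1$ suffice off-line.

## 6. Two Dimensions and Multiple Channels

In $d$ dimensions we impose Definition 1 in every coordinate. Nesting takes Kronecker products of the transform matrices, and so preserves the bound on spill. Nesting the algorithm of Section 4 computes a $3\times3$ convolution without spill at $225/64$ multiplications per output. Nested Toom-Cook with block size $2\times2$ uses $4$. As usual [14], products can be summed over channels before the output transform.

**Theorem 7.** *Consider a layer with kernels of side $k$ in $d$ dimensions, $C$ input channels and $M$ output channels, applied to one input with $N^d$ output positions. As $N\to\infty$, every bilinear algorithm without spill has*
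$$r\ge\big(1+d(\mathcal H_k-1)-o(1)\big)\,CMN^d,$$
*even if its products mix channels.*

*Proof.* We follow the proof of Theorem 5. Let $\tau_i\in\mathbb Z^d$ be the coordinatewise maximum of the input positions used by product $i$, and define $V_J$ for boxes $J$. For a shape $\ell\in[1,k]^d$, put $|\ell|=\ell_1\cdots\ell_d$. Let $E_\ell$ be the span of the $CM|\ell|$ kernel entries with offsets $0\le j_\nu<\ell_\nu$. As in (10), $V_J\supseteq E_\ell$ for each of the $(1-o(1))N^d$ boxes of shape $\ell$ in $[1,N]^d$.

Let $F(\ell,E)$ be the sum of $\dim((V_J+E)/E)$ over all boxes of shape $\ell$. As before, it is concave in each side length, so $F(\ell,E)/|\ell|$ is nonincreasing in each.

Start with the unit box and increase one side at a time until $\ell=(k,\dots,k)$, enlarging $E$ to $E_\ell$ at each stage. The unit box contributes $(1-o(1))CMN^d$ to the telescoping sum. Increasing a side from $j-1$ to $j$ adds $CM|\ell|/j$ dimensions to $E$, where $\ell$ is the new shape. It therefore contributes $(1-o(1))CMN^d/j$. Each $j=2,\dots,k$ occurs $d$ times. ∎

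For $3\times3$ kernels and a single channel, the optimum without spill therefore lies between $8/3$ and $225/64$.

## 7. Related Work

Winograd [18] proved that $m$ outputs need $m+k-1$ general multiplications, and Lavin and Gray [14] brought the resulting algorithms to DNNs. Applied to a long signal, Winograd's bound gives only one multiplication per output. It cannot simply be added up over blocks, because blocks may share products, as they do in Section 4.

Our starting point is the work of Barabasz et al. [3]. The first half of Theorem 1 is essentially their componentwise bound, and the effect of $\infty$ in Theorem 2 appears in their bound for the modified algorithm. Later papers improve the points [1], use polynomials of higher degree [4], bound the error of general bilinear convolution algorithms [12], and relate error to the tensor nuclear norm [6]. These concern the size of the error. To our knowledge, the cost of restricting the inputs on which it depends has not been determined before.

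The closest result in spirit is that of Miller [15], who showed that a componentwise error bound for matrix multiplication forces the classical number of multiplications. Our condition (2) is normwise within each receptive field. This leaves room for a cost that is logarithmic rather than linear in $k$.

One-sided restrictions arise in on-line computation. Dyadic schemes are due to Fischer and Stockmeyer [8], Gardner [9] and van der Hoeven [10], and Oncescu et al. [16] apply them to sequence models. Paterson, Fischer and Meyer [13] proved a logarithmic lower bound per digit for on-line integer multiplication on Turing machines. Clifford and Jalsenius [5] proved one for on-line convolution in the cell-probe model. Those bounds count memory accesses and hold for a fixed multiplier, for which no nonscalar operations are needed. They do not imply Corollary 3.

Two of our proofs borrow ideas from elsewhere. The choice of a basis of products in Theorem 3 follows the substitution method, as used by Alder and Strassen [2]. Condition (10) is a linear version of the requirement in video-on-demand broadcasting, for which Engebretsen and Sudan [7] proved a harmonic lower bound. The calculation after (10) is a dimension version of that bound, using a sliding-window inequality (see [11]). What Theorem 5 adds is the reduction from bilinear algorithms to that problem.

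## 8. Conclusions

We have determined, up to constant factors in the overhead, the cost of confining the FP error of one-dimensional convolution to any given neighbourhood of the receptive field. When the block is longer than the kernel, modified Toom-Cook with the points $0$ and $\infty$ is exactly optimal for its spill. For size three kernels it is optimal at every positive spill. At zero spill the optimum is $15/8$ multiplications per output.

Some finer questions remain open. We do not know the exact value of $\mu(k,w)$ when $k\ge\max(4,w+2)$, nor the leading constant of the logarithm. In two dimensions without spill, our bounds leave the order of growth between $\log k$ and $\log^2k$. Finally, we have counted only general multiplications and have not measured the running time of the new algorithm.

## Appendix A. Proof of the Lower Bound in Theorem 4

Take an algorithm without spill for $y_p=\alpha x_{p-1}+\beta x_p+\gamma x_{p+1}$, $1\le p\le N$. Any input and any output of the same product have indices differing by at most one. So each product belongs to exactly one of the following classes:

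- $O_p$: it enters only the output $y_p$;
- $I_p$: it enters several outputs and uses only the input $x_p$;
- $D_p$: it uses exactly $x_p,x_{p+1}$ and enters exactly $y_p,y_{p+1}$.

Define
$$X_p=O_p\cup D_p\cup I_{p+1},\qquad Y_p=I_p\cup D_p\cup O_{p+1},\qquad Z_p=D_{p-1}\cup I_p\cup O_p\cup D_p .$$
Let $\langle S\rangle$ be the span of the kernel forms of the products in $S$. In statements about spans, a product stands for its kernel form. Apply (1) to the pairs $(x_{p+1},y_p)$, $(x_p,y_{p+1})$ and $(x_p,y_p)$. For $1\le p\le N-1$ this gives
$$\gamma\in\langle X_p\rangle,\qquad\alpha\in\langle Y_p\rangle,\qquad\beta\in\langle Z_p\rangle. \tag{11}$$

The sets $X_p$ are pairwise disjoint, and so are the sets $Y_p$. Moreover,
$$Z_p\subseteq X_{p-1}\cup X_p,\qquad Y_p\subseteq X_{p-1}\cup X_p\cup X_{p+1}.$$

We use only the conditions (11). Apart from shifts of the index, they have two symmetries:

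- The *exchange* $I_p\leftrightarrow O_p$, $\alpha\leftrightarrow\gamma$ swaps $X_p$ and $Y_p$.
- The *mirror* $O_p\leftrightarrow I_{1-p}$, $D_p\leftrightarrow D_{-p}$ sends $X_p,Y_p,Z_p$ to $X_{-p},Y_{-p},Z_{1-p}$.

Put $n_p=|X_p|\ge1$. We will show that the sequence $(n_p)$ has average at least $15/8-O(1/N)$. Call a product *active* if its kernel form has a nonzero coefficient of $\alpha$. By (11), every $Y_p$ contains an active product.

**Lemma 1.** *Suppose that one of $n_{p-1},n_p$ is $1$ and the other is at most $2$. Then the other equals $2$, and $X_{p-1}\cup X_p$ has no active product. Consequently the patterns $1,1$ and $2,1,2$ do not occur.*

*Proof.* The singleton spans $\langle\gamma\rangle$, which lies in the span of the other set. That span therefore contains $\langle Z_p\rangle$, and hence $\beta$. So it equals $\langle\beta,\gamma\rangle$. In a pattern $2,1,2$ centred at $p$, the set $Y_p$ would have no active product. ∎

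A *run of length $\ell$* is a stretch $1,2,\dots,2,1$ of the sequence with $\ell$ twos. Shift indices so that it occupies positions $0,\dots,\ell+1$. Its left end is *heavy* if $I_1=\emptyset$ and $O_1\ne\emptyset$. Its right end is *heavy* if the mirror condition holds, namely $O_{\ell+1}=\emptyset$ and $I_{\ell+1}\ne\emptyset$.

**Lemma 2.** *A run with $f$ heavy ends has length at least $4+f$.*

*Proof.* By Lemma 1, $\ell\ge1$ and the sets $X_0,X_1,X_\ell,X_{\ell+1}$ have no active products. The disjoint sets $Y_1,\dots,Y_\ell$ each contain one. So $\ell\le2\max(\ell-2,0)$, which gives $\ell\ge4$.

*One heavy end excludes $\ell=4$.* By the mirror symmetry, assume the left end is heavy. If $\ell=4$, the four products in $X_2\cup X_3$ are all active, with exactly one in each of $Y_1,\dots,Y_4$. So we may write
$$O_2=\{\rho\},\qquad D_2\cup O_3=\{\xi\},\qquad X_2=\{\rho,\sigma\},$$
and we have $|I_4|=1$.

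Since $O_1\ne\emptyset$, the set $D_1\cup I_2$ has at most one member, which is not active. Hence $W=\langle\alpha\rangle+\langle D_1\cup I_2\rangle$ has dimension at most two.

Since $I_1=\emptyset$, we have $Y_1=D_1\cup\{\rho\}$. Any expression of $\alpha$ in terms of $Y_1$ must use $\rho$, so $\rho\in W$. In the same way, $Y_2=I_2\cup\{\xi\}$ gives $\xi\in W$. All members of $Z_2$ now lie in $W$, so $\beta\in W$.

If $\sigma\in D_2$, then $\sigma=\xi\in W$. Otherwise $\sigma\in I_3$, $\xi\in O_3$ and $D_2=D_3=\emptyset$, so $Z_3=\{\sigma,\xi\}$. As $\xi$ is active, it is not a multiple of $\beta$, and so $\sigma\in\langle\xi,\beta\rangle\subseteq W$. In both cases $\gamma\in\langle\rho,\sigma\rangle\subseteq W$. Thus $W$ contains $\alpha$, $\beta$ and $\gamma$, a contradiction.

*Two heavy ends exclude $\ell=5$.* In that case
$$\sum_{p=1}^5|Y_p|=\sum_{p=1}^5n_p+|I_1|+|O_6|-|O_1|-|I_6|\le8 .$$
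By the exchange symmetry, runs in the sequence $(|Y_p|)$ also have length at least four. So among five consecutive terms of that sequence, any two ones are separated by a term that is at least $3$. The five terms then sum to at least $9$, a contradiction. ∎

**Lemma 3.** *If two runs are separated by a single $3$, at least one of the two facing ends is heavy.*

*Proof.* Shift indices so that $(n_{-1},\dots,n_3)=(2,1,3,1,2)$. The facing end on the left is heavy if $O_0=\emptyset$ and $I_0\ne\emptyset$. The one on the right is heavy if $I_3=\emptyset$ and $O_3\ne\emptyset$.

By Lemma 1, the active products of $Y_0$, $Y_1$ and $Y_2$ lie in $X_1$. So
$$O_1=\{\rho\},\qquad D_1=\{\delta\},\qquad I_2=\{\sigma\},$$
and all three products are active. The sets $X_0$ and $X_2$ each span $\langle\gamma\rangle$.

Condition (11) for $Y_1$ now gives $\delta\in\langle\alpha,\gamma\rangle$. The condition for $Z_1$ then gives $\rho\notin\langle\alpha,\gamma\rangle$. If $I_0$ were empty, the condition for $Y_0$ would give $\alpha\in\langle\gamma,\rho\rangle$ and hence $\rho\in\langle\alpha,\gamma\rangle$. So $I_0\ne\emptyset$, and by the mirror symmetry $O_3\ne\emptyset$.

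Suppose neither end is heavy. Then $X_0=O_0$ and $X_2=I_3$, so
$$Y_1=\{\delta\},\qquad Z_1=\{\rho,\delta\},\qquad Z_2=\{\delta,\sigma\}.$$
Thus $\delta$ is a multiple of $\alpha$, and $\rho,\sigma\in\langle\alpha,\beta\rangle$. This contradicts $\gamma\in\langle X_1\rangle$. ∎

*Proof of the lower bound.* Give position $p$ the weight $8n_p-15$. A one has weight $-7$, a two has weight $1$, and a larger term has weight at least $9$.

Remove the twos of all runs from $n_1,\dots,n_{N-1}$, and call the remaining stretches *pieces*. Within a piece, any two ones are separated by a term that is at least $3$. So a piece with $t\ge1$ ones has weight at least
$$-7t+9(t-1)=2t-9,$$
with equality only if it alternates $1,3,1,\dots,3,1$. In particular every piece has weight at least $-7$.

A piece other than the first or last lies between the twos of two runs. It begins and ends with a one, and it has $t\ge2$ by Lemma 1. Its weight is therefore at least $-4$, unless it is $1,3,1$, which has weight $-5$.

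By Lemma 2, the twos of each run can pay $2$ to each adjacent piece, and one more unit at each heavy end. Every inner piece then receives at least $4$. By Lemma 3, every inner piece $1,3,1$ receives at least $5$. After these payments only the first and last pieces can have negative weight, so
$$8r-15(N-1)\ \ge\ \sum_{p=1}^{N-1}(8n_p-15)\ \ge\ -14 .$$
Letting $N\to\infty$ gives $\mu(3,0)\ge15/8$. ∎
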